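# A Short Convergence Proof for Semi-Decentralized Learning: One Invariant for Sampled-to-Sampled and Sampled-to-All Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-decentralized learning, devices average their models with their neighbors, and a server periodically averages a random sample of the models. The result is returned either to the sample (S2S) or to every device (S2A). Rodio, Neglia, Chen, and Larsson (2025) gave convex and non-convex complexity bounds for both rules. We derive all four bounds from one short induction, which shows that the root-mean-square disagreement never exceeds a fixed radius. Under the original assumptions, we obtain the original bounds for every target accuracy below an explicit threshold, and for all other accuracies with one added lower-order term. A counterexample shows that the original statements are false without such a qualification. If heterogeneity is bounded along the iterates, as the original proof implicitly requires, our argument gives the original bounds for every accuracy.

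## 1 Introduction

Federated learning trains a model on data that stay on the devices, at the price of repeated exchanges with a server (McMahan et al. 2017). Fully-decentralized learning replaces these exchanges with cheaper device-to-device (D2D) averaging (Lian et al. 2017), but cannot carry information between disconnected parts of a network.

Semi-decentralized learning uses both mechanisms. Devices mix locally in every round, and a device-to-server (D2S) step occasionally averages a sample of their models. There are two ways to distribute this average:

1. *Sampled-to-Sampled* (S2S): it replaces the models in the sample.
2. *Sampled-to-All* (S2A): it replaces every model.

Rodio et al. (2025, Theorems 1 and 2) bound the number of rounds needed by each primitive, separating heterogeneity within network components from heterogeneity between them. Their proof uses eleven appendix lemmas, solves a two-phase recursion four times, and imports descent, consensus, and stepsize lemmas from earlier papers. We show that none of these recursions needs to be solved.

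**Our contributions.**

- We give one self-contained proof for both primitives and both classes of objectives. Its core is a bound on the disagreement that holds at every round (Lemma 2).
- The proof avoids two unjustified steps of the original argument, described in Section 2.
- We show that one of these steps affects the statements. For unrestricted target accuracy, all four original bounds fail under the printed assumptions (Proposition 1). Our theorems cover this remaining range with one additional term.

## 2 Related Work

The usual analysis of local and decentralized SGD treats the average model as a perturbed SGD iterate and then bounds the disagreement (Stich 2019; Koloskova et al. 2020; Le Bars et al. 2023). Our descent inequality and our way of choosing the stepsize come from this literature. Recent refinements concern the spectrum of a connected graph (Takezawa, Koloskova, and Stich 2026) and second-order heterogeneity in local SGD (Patel et al. 2026).

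Chen et al. (2021) combine gossip on a connected graph with periodic exact averaging. Wang et al. (2022) separate heterogeneity within and between groups in hierarchical SGD. The closest work is Rodio et al. (2025), from which we take the model, the target bounds, the orthogonal decomposition (2), and the sampling identities reproved in Lemma 1. We know of no other proof of their bounds.

Time-uniform bounds on unsquared disagreement appear in Yuan, Ling, and Yin (2016). Larsson and Michelusi (2025) use root-mean-square errors, Minkowski's inequality, and an invariant radius to study noisy contractions under strong convexity. We apply these ideas to the disagreement over one server period.

A proof must deal with three difficulties:

1. D2D mixing does not contract the disagreement between components. With squared norms, Young's inequality then produces an expanding recursion and a parameter to tune.
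2. S2S contracts the total disagreement, but not each of its two parts. If two components hold the models $(0,0)$ and $(1,1)$, sampling one device from each creates disagreement inside both. Appendix B.3 of Rodio et al. applies the contraction to each part separately.
3. Heterogeneity is assumed bounded when all devices hold the same model. Steps (e) and (k) in the proof of their Lemma 5 use these bounds at the actual iterates, where the models differ.

We handle the first by using unsquared norms, so that drift simply adds up. For the second, we carry only the total disagreement across a server step. For the third, we absorb the resulting error in the same induction.

## 3 Problem Setting

**Network model.** There are $n\ge2$ devices, partitioned into components $\mathcal V_1,\dots,\mathcal V_C$. D2D links join only devices in the same component, and the server can reach every device.

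**Learning task.** Device $i$ has a finite dataset and the objective $f_i(x)=\mathbb E_\xi F_i(x,\xi)$, where $\xi$ is a random sample or mini-batch. The goal is to minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. We assume $f^\star=\inf f>-\infty$ and, in the convex case, that a minimizer $x^\star$ exists. All devices start at $x^{(0)}$. We set $R_0=\|x^{(0)}-x^\star\|_2$ and $f_0=f(x^{(0)})-f^\star$.

**Notation.** The local models are the columns of $X=[x_1,\dots,x_n]$, with average $\bar x$. The matrix $\nabla F(X,\xi)$ has columns $\nabla F_i(x_i,\xi_i)$. Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$, and let $\Pi_C$ be the orthogonal projector that averages within each component. For a random $d\times n$ matrix we use the root-mean-square norm

$$\|X\|=\Big(\tfrac1n\,\mathbb E\|X\|_F^2\Big)^{1/2}.\tag{1}$$

The intra-component, inter-component, and total disagreements are

$$u(X)=\|X(I-\Pi_C)\|,\qquad v(X)=\|X(\Pi_C-\Pi)\|,\qquad D(X)=\|X(I-\Pi)\|.$$

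The projectors $I-\Pi_C$ and $\Pi_C-\Pi$ have orthogonal ranges, so

$$D(X)^2=u(X)^2+v(X)^2.\tag{2}$$

## 4 The Two Communication Primitives

With $G^{(t)}=\nabla F(X^{(t)},\xi^{(t)})$ and stepsize $\eta>0$, round $t\ge0$ is

$$X^{(t+2/3)}=(X^{(t)}-\eta G^{(t)})W,\qquad X^{(t+1)}=X^{(t+2/3)}M^{(t)}.\tag{3}$$

Here $W$ is the D2D mixing matrix, and $M^{(t)}=I$ unless the server period $H$ divides $t$. In that case the server draws a uniformly random set of $K$ devices, with indicator vector $s\in\{0,1\}^n$, and applies

$$M_{\rm S2S}=I-\operatorname{diag}(s)+\tfrac1Kss^\top\qquad\text{or}\qquad M_{\rm S2A}=\tfrac1Ks\mathbf 1^\top.$$

All data samples and server draws are independent. For S2S we take $K\ge2$, since the bounds are infinite at $K=1$.

### 4.1 A Common Description of S2S and S2A

The primitive enters our proof through two numbers only:

| | contraction $q\in(0,1]$ | sampling variance $\beta\in[0,1]$ |
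|---|---|---|
| S2S | $\frac{K-1}{n-1}$ | $0$ |
| S2A | $1$ | $\frac{n-K}{K(n-1)}$ |

**Lemma 1 (Server step).** *Let $M$ be either server matrix, and let $Y$ be independent of $M$. Then*

$$D(YM)^2=(1-q)D(Y)^2,\qquad \mathbb E[YM\Pi\mid Y]=Y\Pi,\qquad \|YM\Pi-Y\Pi\|^2=\beta D(Y)^2.$$

## 5 Unified Convergence Analysis

We use the five assumptions of Rodio et al. The second is needed only in the convex case.

**Assumption 1 (Smoothness).** Every $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** Every $f_i$ is convex.

**Assumption 3 (Variance).** $\mathbb E_\xi\|\nabla F_i(x,\xi)-\nabla f_i(x)\|_2^2\le\bar\sigma^2$ for all $i$ and $x$.

**Assumption 4 (Mixing).** $W$ is doubly stochastic and block diagonal along the components, with mixing parameter $p\in(0,1]$:

$$\|X(W-\Pi_C)\|_F^2\le(1-p)\|X(I-\Pi_C)\|_F^2\qquad\text{for all }X.\tag{4}$$

In particular, $W\Pi_C=\Pi_C$, $W\Pi=\Pi$, and $\|W-\Pi_C\|_2\le1$. Inequality (4) is the defining property of $p$ in Lemma 2 of Rodio et al. Its best constant is the minimum of the components' mixing parameters; the weighted average suggested there need not satisfy (4).

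**Assumption 5 (Heterogeneity).** There are $\bar\zeta_{\rm intra},\bar\zeta_{\rm inter}>0$ such that, for all $x\in\mathbb R^d$,

$$\|\nabla F(x\mathbf 1^\top,\xi)(W-\Pi_C)\|\le\bar\zeta_{\rm intra},\qquad \|\nabla F(x\mathbf 1^\top,\xi)(\Pi_C-\Pi)\|\le\bar\zeta_{\rm inter}.$$

The weights here have the same orientation as in the update, as in their Algorithms 2.A and 3.A.

Smoothness gives $\|G^{(t)}-\nabla F(X^{(t)}\Pi,\xi^{(t)})\|\le LD(X^{(t)})$. We may apply Assumption 5 at $\bar x^{(t)}$, which is independent of $\xi^{(t)}$. The triangle inequality therefore shows that

$$\begin{aligned}\|G^{(t)}(W-\Pi_C)\|&\le\bar\zeta_{\rm intra}+Lu(X^{(t)})+\kappa LD(X^{(t)}),\\ \|G^{(t)}(\Pi_C-\Pi)\|&\le\bar\zeta_{\rm inter}+\kappa LD(X^{(t)})\end{aligned}\tag{5}$$

always holds with $\kappa=1$. The parameter $\kappa$ and the spare term $Lu(X^{(t)})$ let us cover, at no extra cost, the optional condition on which the original proof relies.

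**Assumption 5′ (Heterogeneity along the iterates).** For all $\eta\le p/(8L)$ and $t\ge0$, (5) holds with $\kappa=0$.

The following lemma replaces all the disagreement recursions.

**Lemma 2 (Invariant radius).** *Suppose that Assumption 4 and (5) hold, that $\eta L\le p/8$, and that $\kappa\eta L\le q/(8H)$. Put*

$$Z=\max\Big\{\frac{\bar\zeta_{\rm intra}}{p\sqrt q},\ \frac{H\bar\zeta_{\rm inter}}q\Big\},\qquad B=8\eta Z.$$

*Then $D(X^{(t)})\le B$ and $D(X^{(t+2/3)})\le B$ for every $t\ge0$.*

### 5.1 Main Results

Define the error $\mathcal E_T$ and the threshold $\epsilon_0>0$ by

$$\begin{aligned}\text{convex:}\quad&\mathcal E_T=\frac1{T+1}\sum_{t=0}^T\mathbb E[f(\bar x^{(t)})-f^\star],&\epsilon_0&=\bar\zeta_{\rm inter}^2/L,\\ \text{non-convex:}\quad&\mathcal E_T=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^{(t)})\|_2^2,&\epsilon_0&=\bar\zeta_{\rm inter}^2.\end{aligned}$$

For a target accuracy $\epsilon>0$, let

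$$\tau=\begin{cases}1/p,&\text{if }\epsilon\le\epsilon_0\text{ or Assumption 5′ holds},\\ 1/p+H/q,&\text{otherwise}.\end{cases}$$

Throughout, $\mathcal O(\cdot)$ hides only absolute constants. As in the original proof, the stepsize may depend on $\epsilon$ and $T$. The proofs are in Appendices A and B.

**Theorem 1 (Sampled-to-Sampled).** *Let Assumptions 1–5 hold and let $\epsilon>0$. S2S with a suitable constant stepsize $\eta\le p/(8L)$ satisfies $\mathcal E_T\le\epsilon$ whenever:*

**Convex:**
$$T\ge\mathcal O\bigg(\frac{\bar\sigma^2}{n\epsilon^2}+\sqrt{\frac{n-1}{K-1}}\frac{\sqrt L\,\bar\zeta_{\rm intra}}{p\epsilon^{3/2}}+\frac{n-1}{K-1}\frac{\sqrt L\,H\bar\zeta_{\rm inter}}{\epsilon^{3/2}}+\frac{L\tau}\epsilon\bigg)R_0^2.$$

**Non-convex:**
$$T\ge\mathcal O\bigg(\frac{\bar\sigma^2}{n\epsilon^2}+\sqrt{\frac{n-1}{K-1}}\frac{\bar\zeta_{\rm intra}}{p\epsilon^{3/2}}+\frac{n-1}{K-1}\frac{H\bar\zeta_{\rm inter}}{\epsilon^{3/2}}+\frac\tau\epsilon\bigg)Lf_0.$$

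**Theorem 2 (Sampled-to-All).** *Let Assumptions 1–5 hold, let $\epsilon>0$, and write $\beta=\frac{n-K}{K(n-1)}$. S2A with a suitable constant stepsize $\eta\le p/(8L)$ satisfies $\mathcal E_T\le\epsilon$ whenever:*

**Convex:**
$$T\ge\mathcal O\bigg(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{\beta\bar\zeta_{\rm intra}^2}{Hp^2\epsilon^2}+\frac{\beta H\bar\zeta_{\rm inter}^2}{\epsilon^2}+\frac{\sqrt L\,\bar\zeta_{\rm intra}}{p\epsilon^{3/2}}+\frac{\sqrt L\,H\bar\zeta_{\rm inter}}{\epsilon^{3/2}}+\frac{L\tau}\epsilon\bigg)R_0^2.$$

**Non-convex:**
$$T\ge\mathcal O\bigg(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{\beta\bar\zeta_{\rm intra}^2}{Hp^2\epsilon^2}+\frac{\beta H\bar\zeta_{\rm inter}^2}{\epsilon^2}+\frac{\bar\zeta_{\rm intra}}{p\epsilon^{3/2}}+\frac{H\bar\zeta_{\rm inter}}{\epsilon^{3/2}}+\frac\tau\epsilon\bigg)Lf_0.$$

### 5.2 Discussion

**Relation to the original statements.** With $\tau=1/p$, these are the four bounds of Rodio et al., term for term. Their numerical comparison, with $\epsilon=10^{-5}$ and $\bar\zeta_{\rm inter}\ge0.1$, lies in the range $\epsilon\le\epsilon_0$. Their theorems, however, assert $\tau=1/p$ for every $\epsilon$ under Assumptions 1–5 alone. Appendix C.1 shows that this assertion is false.

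**Proposition 1.** *For every sufficiently large $H$, there is an instance satisfying Assumptions 1–5 with the following property. For each of the four bounds, there is an $\epsilon>0$ at which the bound with $\tau=1/p$ is $\mathcal O(H^{2/3})$, while $\mathcal E_T>\epsilon$ for all $T\le H$ and all $\eta\le p/(8L)$.*

**Effect of the server period.** Some correction is therefore necessary when $\epsilon>\epsilon_0$. Ours is of the same kind as the period-dependent $1/\epsilon$ terms of Koloskova et al. (2020) and Chen et al. (2021). We do not claim that its order is optimal.

**Effect of the primitive.** S2S enlarges the radius $B$ through $q$, which affects the $\epsilon^{-3/2}$ terms. S2A has the smaller radius, but adds variance of up to $\beta B^2$ to the average model once per period. This produces its two extra $\epsilon^{-2}$ terms.

## 6 Conclusion

Both primitives converge for the same reason: at the radius $B$, one server step removes as much disagreement as one period can create. Together with a standard descent inequality, this gives all four complexity bounds. It also locates the correction needed when heterogeneity is controlled only at common models.

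---

# Appendix

Appendices A and B contain the complete proof of Theorems 1 and 2. Appendix C contains the counterexample and an extension, neither of which is used in that proof.

## A Unified Framework

### A.1 The Server Step

*Proof of Lemma 1.* Let $\tilde Y=Y(I-\Pi)$. Since $\tilde Y\Pi=0$, an identity of the form $\mathbb E[MM^\top]=\lambda I+\lambda'\Pi$ implies $\|\tilde YM\|^2=\lambda D(Y)^2$. We have $\mathbb Es_i=\frac Kn$ and $\mathbb E[s_is_j]=\frac{K(K-1)}{n(n-1)}$ for $i\ne j$.

For S2S, $M$ is an orthogonal projector with $M\Pi=\Pi M=\Pi$. The average is thus unchanged, and $YM(I-\Pi)=\tilde YM$. The matrix $\mathbb E[MM^\top]=\mathbb EM$ has off-diagonal entries $q/n$ and unit row sums, so $\lambda=1-q$.

For S2A, $M\Pi=M$ and $\Pi M=\Pi$. Thus $D(YM)=0$ and $YM\Pi-Y\Pi=\tilde YM$, which has conditional mean zero because $\mathbb EM=\Pi$. Finally, $MM^\top=\frac n{K^2}ss^\top$ gives $\lambda=\frac1K-\frac{K-1}{K(n-1)}=\beta$. ∎

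### A.2 The Invariant Radius

*Proof of Lemma 2.* Split the rounds into the periods $\{0\},\{1,\dots,H\},\{H+1,\dots,2H\},\dots$, each of which ends with a server step. Consider a period with first round $t_0$ and length $h\le H$. Its states before the server step are

$$Y_0=X^{(t_0)},\qquad Y_{k+1}=(Y_k-\eta G^{(t_0+k)})W\quad(0\le k<h),$$

and $Y_k=X^{(t_0+k)}$ for $k<h$. Write $u_k,v_k,D_k$ for the disagreements of $Y_k$. It suffices to prove

$$D_0^2\le(1-q)B^2\quad\Longrightarrow\quad D_k\le B\ \text{ for }0\le k\le h.\tag{6}$$

Indeed, the premise holds for the first period, and Lemma 1 turns $D_h\le B$ into the premise for the next.

We have $W(I-\Pi_C)=W-\Pi_C$ and $W(\Pi_C-\Pi)=\Pi_C-\Pi$, and also $\sqrt{1-p}+\eta L\le1-p/4$. The triangle inequality, (4), and (5) give

$$\begin{aligned}u_{k+1}&\le(1-p/4)\,u_k+\eta\bar\zeta_{\rm intra}+\kappa\eta LD_k,\\ v_{k+1}&\le v_k+\eta\bar\zeta_{\rm inter}+\kappa\eta LD_k.\end{aligned}$$

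Put $a=\sqrt q\,B/2$ and $b=qB/(8H)$. The hypotheses give $\eta\bar\zeta_{\rm intra}\le pa/4$, $\eta\bar\zeta_{\rm inter}\le b$, and $\kappa\eta LB\le b$. Whenever $D_k\le B$, it follows that

$$u_{k+1}\le\max\{u_k,a\}+b,\qquad v_{k+1}\le v_k+2b.$$

Now suppose $D_0,\dots,D_{k-1}\le B$. Then $u_k\le\max\{u_0,a\}+kb$ and $v_k\le v_0+2kb$. By (2) and the triangle inequality in $\mathbb R^2$,

$$D_k\le\sqrt{D_0^2+a^2}+3Hb\le B\sqrt{1-\tfrac{3q}4}+\tfrac{3q}8B\le B.$$

Induction on $k$ proves (6). ∎

### A.3 Descent

We use two elementary facts about an $L$-smooth function $\varphi$:

$$\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac L2\|y-x\|_2^2,\qquad\|\nabla\varphi(x)\|_2^2\le2L(\varphi(x)-\inf\varphi).$$

The following notation lets us treat both cases together.

| | $r_t$ | $\Delta_t$ | $\tilde\epsilon$ |
|---|---|---|---|
| convex | $\mathbb E\Vert\bar x^{(t)}-x^\star\Vert_2^2$ | $\mathbb E[f(\bar x^{(t)})-f^\star]$ | $\epsilon$ |
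| non-convex | $\frac2L\mathbb E[f(\bar x^{(t)})-f^\star]$ | $\frac1L\mathbb E\Vert\nabla f(\bar x^{(t)})\Vert_2^2$ | $\epsilon/L$ |

In both cases $\Delta_0\le Lr_0$, and the goal is $\frac1{T+1}\sum_{t=0}^T\Delta_t\le\tilde\epsilon$.

**Lemma 3 (Descent).** *Under Assumptions 1–4 and the hypotheses of Lemma 2,*

$$r_{t+1}\le r_t-\eta\Delta_t+2\eta LB^2+\frac{\eta^2\bar\sigma^2}n+\beta B^2\,\mathbb 1_{\{H\text{ divides }t\}}.$$

*Proof.* Drop the superscript $(t)$. Let $g=\frac1n\sum_i\nabla f_i(x_i)$ and $\Xi=\frac1n\sum_i\|x_i-\bar x\|_2^2$. Then $\|g-\nabla f(\bar x)\|_2^2\le L^2\Xi$, and $\mathbb E\Xi\le B^2$ by Lemma 2.

Since $W$ preserves averages, $\bar x^{(t+1)}=\bar x-\eta g+\nu$, where $\nu$ is the sum of the gradient noise and the shift of the average caused by the server. The first is centered given $X^{(t)}$. By Lemma 1, the second is centered given $X^{(t)}$ and $\xi^{(t)}$, so the two are orthogonal. Independence across devices and Lemmas 1 and 2 now give

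$$\mathbb E[\nu\mid X^{(t)}]=0,\qquad\mathbb E\|\nu\|_2^2\le\frac{\eta^2\bar\sigma^2}n+\beta B^2\,\mathbb 1_{\{H\text{ divides }t\}}.$$

*Convex case.* Split $\bar x-x^\star=(\bar x-x_i)+(x_i-x^\star)$, and use smoothness of $f_i$ on the first part and convexity on the second. Averaging over $i$ gives

$$\langle g,\bar x-x^\star\rangle\ge f(\bar x)-f^\star-\tfrac L2\Xi.$$

Also $\|g\|_2^2\le2\|\nabla f(\bar x)\|_2^2+2L^2\Xi\le4L(f(\bar x)-f^\star)+2L^2\Xi$. Expanding the square yields

$$r_{t+1}\le r_t-(2\eta-4\eta^2L)\Delta_t+(\eta L+2\eta^2L^2)B^2+\mathbb E\|\nu\|_2^2.$$

The claim follows because $\eta L\le1/4$.

*Non-convex case.* Smoothness and $\eta L\le1$ give

$$\begin{aligned}\mathbb Ef(\bar x^{(t+1)})&\le\mathbb E\Big[f(\bar x)-\eta\langle\nabla f(\bar x),g\rangle+\tfrac\eta2\|g\|_2^2+\tfrac L2\|\nu\|_2^2\Big]\\&=\mathbb E\Big[f(\bar x)-\tfrac\eta2\|\nabla f(\bar x)\|_2^2+\tfrac\eta2\|g-\nabla f(\bar x)\|_2^2+\tfrac L2\|\nu\|_2^2\Big].\end{aligned}$$

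Subtracting $f^\star$ and multiplying by $2/L$ gives $r_{t+1}\le r_t-\eta\Delta_t+\eta LB^2+\mathbb E\|\nu\|_2^2$. ∎

## B Proof of Theorems 1 and 2

We may assume $\tilde\epsilon\le8Lr_0$. Otherwise $\Delta_0<\tilde\epsilon$, and for any given $T$ a sufficiently small stepsize works by continuity.

Take $\kappa=0$ if Assumption 5′ holds and $\kappa=1$ otherwise, so that (5) holds. Set

$$V=\frac{\bar\sigma^2}n+\frac{64\beta Z^2}H,\qquad\frac1\eta=\max\bigg\{\frac{4V}{\tilde\epsilon},\ 24Z\sqrt{\frac L{\tilde\epsilon}},\ \frac{8L}p,\ \frac{8\kappa LH}q\bigg\}.$$

This stepsize meets the hypotheses of Lemma 2. Sum Lemma 3 over $t=0,\dots,T$. At most $1+(T+1)/H$ of these rounds involve the server, so

$$\frac1{T+1}\sum_{t=0}^T\Delta_t\le\frac{r_0+\beta B^2}{\eta(T+1)}+\eta V+2LB^2.$$

By the choice of $\eta$, both $\eta V$ and $2LB^2=128L\eta^2Z^2$ are at most $\tilde\epsilon/4$. In particular, $\beta B^2\le\tilde\epsilon/(8L)\le r_0$. The right-hand side is therefore at most $\tilde\epsilon$ as soon as

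$$T\ge\frac{4r_0}{\eta\tilde\epsilon}=\mathcal O\bigg(\frac{\bar\sigma^2}{n\tilde\epsilon^2}+\frac{\beta Z^2}{H\tilde\epsilon^2}+\frac{\sqrt L\,Z}{\tilde\epsilon^{3/2}}+\frac L{p\tilde\epsilon}+\frac{\kappa LH}{q\tilde\epsilon}\bigg)r_0.\tag{7}$$

The last term vanishes under Assumption 5′. If $\epsilon\le\epsilon_0$, then $\sqrt{L\tilde\epsilon}\le\bar\zeta_{\rm inter}$, and the last term is at most the third. In every case, the last two terms can thus be replaced by $L\tau/\tilde\epsilon$.

Finally, $(r_0,\tilde\epsilon)$ equals $(R_0^2,\epsilon)$ in the convex case and $(2f_0/L,\epsilon/L)$ in the non-convex case. Substituting $(q,\beta)=(\frac{K-1}{n-1},0)$ into $Z$ and (7) gives Theorem 1. Substituting $(q,\beta)=(1,\frac{n-K}{K(n-1)})$ gives Theorem 2. ∎

## C Additional Theoretical Results

### C.1 Proof of Proposition 1

Noise that grows with the state can destabilize a contraction, as noted by Larsson and Michelusi (2025). We give each device such noise in its own block of coordinates. The noise is then small on average at any common model, but large at the models the devices actually visit.

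**The instance.** Set

$$\mu=H^{-2/3},\qquad\delta=H^{-2},\qquad\Lambda=3^H,\qquad n=(\Lambda/\delta)^2,\qquad m=nH^2.$$

Each device is its own component, so $W=\Pi_C=I$ and $p=1$. Take $K=n$, so that S2S and S2A coincide and $\beta=0$.

Write $x=(w,z_1,\dots,z_n)\in\mathbb R\times(\mathbb R^m)^n$, let $e_{ij}$ be the unit vector of the coordinate $z_{ij}$, and start at $x^{(0)}=(1,0,\dots,0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. A sample $\xi=(j,\omega)$ is uniform on $\{1,\dots,m\}\times\{\pm1\}$, and

$$F_i(x,\xi)=\mu\sqrt{1+\|x\|_2^2}+\omega\big(\delta z_{ij}+\psi_{ij}(x)\big),\qquad\psi_{ij}(x)=\chi\big(\|x\|_2^2/\Lambda^2\big)\,z_{ij}\|z_i\|_2.$$

**The assumptions.** Every $f_i$ equals $f(x)=\mu\sqrt{1+\|x\|_2^2}$, which is convex and $\mu$-smooth. Moreover, $R_0=1$ and $f_0\le\mu$.

The function $z_{ij}\|z_i\|_2$ is at most $\|z_i\|_2^2$ in absolute value. Its gradient, $\|z_i\|_2e_{ij}+z_{ij}z_i/\|z_i\|_2$ (zero at $z_i=0$), has norm at most $2\|z_i\|_2$ and is $3$-Lipschitz. The cutoff factor vanishes for $\|x\|_2\ge2\Lambda$, and its gradient and Hessian have norms $\mathcal O(1/\Lambda)$ and $\mathcal O(1/\Lambda^2)$. By the product rule, there is an absolute constant $c$ such that $\nabla\psi_{ij}$ is $c$-Lipschitz and

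$$\|\nabla\psi_{ij}(x)\|_2\le c\|z_i\|_2\,\mathbb 1_{\{\|x\|_2\le2\Lambda\}}.$$

Since $\sum_i\|z_i\|_2^2\le\|x\|_2^2$, Assumptions 1–5 hold with

$$L=c+1,\qquad\bar\sigma=\delta+2c\Lambda,\qquad\bar\zeta_{\rm intra}=\delta,\qquad\bar\zeta_{\rm inter}=\delta+\frac{2c\Lambda}{\sqrt n}=(1+2c)\delta.$$

In particular, $\bar\sigma^2/n=\mathcal O(\delta^2)$. Choose $\epsilon=\mu/20$ for the convex bounds and $\epsilon=\mu^2/20$ for the non-convex bounds. With $\tau=1/p$, these bounds are respectively

$$\mathcal O\Big(\frac{\delta^2}{\mu^2}+\frac{H\delta}{\mu^{3/2}}+\frac1\mu\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{\delta^2}{\mu^3}+\frac{H\delta}{\mu^2}+\frac1\mu\Big).$$

Both are $\mathcal O(H^{2/3})$.

**The trajectory.** Fix any $\eta\in(0,1]$. Among rounds $0,\dots,H-1$, the server acts only in round $0$. With probability at least $1-n\binom H2/m\ge1/2$, no device draws the same index $j$ twice in these rounds. We work on this event.

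By induction on $t$, all models at time $t\le H$ have norm at most $3^t$, and a device's coordinate $z_{ij}$ in its own block is zero until it draws $j$. Indeed, under these conditions its local step is

$$x\mapsto(1-\theta)x-\omega\eta\,(\delta+\|z_i\|_2)\,e_{ij},\qquad\theta=\frac{\eta\mu}{\sqrt{1+\|x\|_2^2}}.\tag{8}$$

The new model has norm at most $2\|x\|_2+1$, and $z_{ij}$ is its only new nonzero coordinate. The averaging in round $0$ preserves both conditions.

Fix a device $i$, and let $\theta_t$ and $\rho_t$ be its values of $\theta$ and $\|z_i\|_2$ at time $t$. All devices share $\theta_0$, so the averaging in round $0$ does not change $w$. The first coordinate of device $i$ at time $t\le H$ is therefore

$$\prod_{k<t}(1-\theta_k)\ge1-\Theta,\qquad\Theta=\sum_{k<H}\theta_k.$$

We show that $\Theta\to0$ as $H\to\infty$, uniformly in $\eta$ and $i$. If $\eta\le H^{-2/5}$, then $\Theta\le\eta\mu H\le H^{-1/15}$.

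If $\eta>H^{-2/5}$, then $\eta\ge4\mu$ for large $H$. For $1\le t<H$, (8) gives

$$\rho_{t+1}^2=(1-\theta_t)^2\rho_t^2+\eta^2(\delta+\rho_t)^2\ge(1+\eta^2/2)\rho_t^2+\eta^2\delta^2.$$

Consequently, for $1\le t\le H$,

$$1+\rho_t^2\ge\delta^2+\rho_t^2\ge\delta^2(1+\eta^2/2)^{t-1}\ge H^{-4}e^{\eta^2(t-1)/4}.$$

Thus $\theta_t\le\eta\mu/H$ once $t\ge1+24\eta^{-2}\ln H$, while $\theta_t\le\eta\mu$ always. It follows that

$$\Theta\le\eta\mu\,(3+24\eta^{-2}\ln H)\le H^{-2/3}(3+24H^{2/5}\ln H)\to0.$$

For large $H$, every device therefore has first coordinate at least $1/2$ at all times $t\le H$. Hence $\|\bar x^{(t)}\|_2\ge1/2$, which gives

$$f(\bar x^{(t)})-f^\star>\mu/10,\qquad\|\nabla f(\bar x^{(t)})\|_2^2\ge\mu^2/5.$$

These inequalities hold with probability at least $1/2$. In both cases, $\mathcal E_T>\epsilon$ for every $T\le H$. ∎

### C.2 Random Mixing Matrices

Suppose that each round uses an independently drawn matrix $W^{(t)}$, doubly stochastic and block diagonal along the components. Suppose also that (4) and the first bound of Assumption 5 hold in mean square over $W^{(t)}$.

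Every realization satisfies $W^{(t)}\Pi_C=\Pi_C$, $W^{(t)}\Pi=\Pi$, and $\|W^{(t)}-\Pi_C\|_2\le1$. Our proof uses (4) and Assumption 5 only through the norm (1), whose expectation now includes $W^{(t)}$. Theorems 1 and 2 therefore hold with the same proof.
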